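# On strong approximation of the empirical measure for continuous-time Markov processes with local times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove approximations of Komlós–Major–Tusnády type for the density of the empirical measure of a Markov process, without assuming reversibility. Consider any irreducible continuous-time chain with $n$ states and maximal commute time $H$. Its centred local time field stays uniformly within order $H(\log n)^3\log^{9/2}(e+t/H)$ of a Brownian motion at all times $t$, with a universal constant. At one prescribed time the exponent $9/2$ becomes $1$. The factor $H(\log n)^3$ can be replaced by an entropy integral of the commute-time metric. The results therefore extend to processes on compact spaces with jointly continuous local times, continuous commute times and finite entropy integral. For these processes, all empirical distribution functions are approximated at once by Gaussian processes with a polylogarithmic error.

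*Keywords:* commute time; continuous time; empirical distribution function; local time; non-reversible Markov process; strong invariance principle

## 1. Introduction

Dehay (2005) proved a functional central limit theorem for the empirical distribution function $\hat F_T$ of a continuous-time mixing process. The accuracy of a confidence band based on that theorem depends on the distance between $T(\hat F_T-F)$ and a Gaussian process. We study this distance for Markov processes with local times. Davydov (2001) showed that local times exist exactly when the empirical measure of an ergodic process converges in variation. It is therefore natural to ask for an approximation of the whole empirical measure, and even of its density.

For $n$ independent observations, Komlós *et al.* (1975) approximated $n(\hat F_n-F)$ with error $O(\log^2 n)$ simultaneously for all $n$, and with error $O(\log n)$ for a prescribed $n$. For dependent data, the published bounds known to us for the empirical distribution function are powers of $n$ (see Dedecker *et al.* 2013). A logarithmic error is available for one bounded functional of a geometrically ergodic chain (Merlevède and Rio 2015), and for regenerative processes in a fixed dimension (Bashtova and Shashkin 2022). The underlying multivariate construction (Zaitsev 1998) has constants that grow polynomially with the dimension.

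Functional central limit theorems for local times were obtained by van der Vaart and van Zanten (2005) for scalar diffusions, and by Eisenbaum and Kaspi (2007) without symmetry. Csáki *et al.* (1989) approximated Brownian local time by a Wiener sheet, with a polynomial error. For *symmetric* processes, the Ray–Knight theorem of Eisenbaum *et al.* (2000) gives a Gaussian coupling at one inverse local time, with an error that is bounded in probability when the Gaussian field is bounded. That identity requires symmetry, and it does not couple different times.

We remove both restrictions, at the cost of logarithms. Let $X$ be an irreducible chain with $n\ge2$ states, invariant law $\mu$ and maximal commute time $H$. We construct a Brownian motion $W$ in $\mathbb R^n$ such that

$$
\mathrm E\sup_{t\ge0}\ \frac{1}{\log^{9/2}(e+t/H)}\ \max_x\left|\frac1{\mu(x)}\int_0^t\mathbb I_{\{X_s=x\}}\,ds-t-W_t(x)\right|\le CH\log^3n ,
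$$

where $C$ is universal. This is a special case of Theorem 3.1, in which the number of states does not appear.

The proof has three ingredients.

1. A Poisson sum with jumps in the Euclidean unit ball is coupled with a Gaussian vector so that the error is small in every direction. This is a directional counterpart of the Wasserstein bound of Zhai (2018). The use of a Stein identity to build a transport follows Ledoux *et al.* (2015).
2. Every Green function factorizes through a Euclidean space with a logarithmic loss. We prove this by eliminating states in random order, a device used for Laplacian solvers by Kyng and Sachdeva (2016). Factorizations play a similar role in discrepancy theory (Matoušek *et al.* 2020).
3. The chain is driven by Poisson clocks read at its own local times (Ethier and Kurtz 1986, Chapter 6). Replacing these times by $t$ would cost about $t^{1/4}$. We predict them in successive rounds instead. Friedrich and Levine (2013) used prediction and correction of this kind to simulate growth models.

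Section 2 gives the hypotheses. Section 3 contains the theorems, their statistical consequences and lower bounds. Sections 4 and 5 develop the tools, and Section 6 proves the theorems.

## 2. Background and hypotheses

Let $X$ be a Borel right process with infinite lifetime on a Polish space $E$, with an invariant probability $\mu$. The initial law is arbitrary. Put $\vartheta_A:=\inf\{t\ge0:X_t\in A\}$ and $m(x,y):=\mathrm E_x\vartheta_{\{y\}}$. Fix a compact set $K\subset E$ with at least two points. We assume the following.

**(LT)** Each $x\in E$ has a local time $L_t(x)$, that is, a continuous additive functional with fine support $\{x\}$, normalized by $\mathrm E_\mu L_t(x)=t$. Almost surely $L$ is jointly continuous, and $\int_0^tf(X_s)\,ds=\int fL_t\,d\mu$ for all $t$ and all Borel $f\ge0$.

**(CT)** The commute time $\kappa(x,y):=m(x,y)+m(y,x)$ is finite and continuous on $E\times E$.

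By the strong Markov property, $\kappa$ is a metric. Let $N_K(\epsilon)$ be the least number of closed $\kappa$-balls of radius $\epsilon$, centred in $K$, that cover $K$.

**(EN)** $\displaystyle \Lambda=\Lambda(K):=\int_0^\infty\log^3N_K(\epsilon)\,d\epsilon<\infty.$

The letter $C$ denotes universal constants. The $\kappa$-diameter $H$ of $K$ satisfies $H\le C\Lambda$.

Given a probability $\nu$ on $K$, define

$$
\tau(t):=\inf\Big\{s:\int L_s\,d\nu>t\Big\},\qquad \ell_t:=L_{\tau(t)}\big|_K .
$$

Let $G$ be the continuous centred Gaussian process on $K$ determined by

$$
\mathrm E\{G(x)-G(y)\}^2=2\kappa(x,y),\qquad \int G\,d\nu=0. \tag{2.1}
$$

The existence of $G$ and the finiteness of $\tau$ are checked in Section 6.3. A *$G$-Brownian motion* is a continuous $C(K)$-valued process $W$ with $W_0=0$ and independent increments, such that $W_t-W_s$ is distributed as $\sqrt{t-s}\,G$.

We write $\|f\|$ for the supremum norm, and $\|f\|_p:=(\mathrm E\|f\|^p)^{1/p}$ when $f$ is random. Couplings are realized on extensions of the probability space by the transfer theorem (Kallenberg 2002, Theorem 6.10), each time with fresh independent randomness.

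*Remark 1.* If $E$ is compact, $K=E$ and $\nu=\mu$, then $\tau(t)=t$. In this case $\ell_T/T$ is the density of the empirical measure with respect to $\mu$. The choice $\nu=\delta_o$ gives the inverse local time of the Ray–Knight theorem. On a non-compact space our results concern the time scale $\tau$ only.

*Remark 2.* An irreducible chain with $n$ states satisfies all three conditions, with $\Lambda\le H\log^3n$. In general, (EN) holds if $\log N_K(\epsilon)=O(\epsilon^{-a})$ for some $a<1/3$.

*Remark 3.* Wrap around the circle a stable Lévy process of index $a\in(1,2]$, with any skewness and drift and with exponent $\Psi$. Its local times are jointly continuous (see Barlow 1988), and
$$\kappa(x,y)=2\sum_{k\ne0}\{1-\cos k(x-y)\}\,\mathrm{Re}\{1/\Psi(k)\}=O(|x-y|^{a-1}).$$
The conditions hold with $K=E$.

## 3. Gaussian approximation

### 3.1. Main results

**Theorem 3.1.** *Assume* (LT), (CT) *and* (EN). *There is a $G$-Brownian motion $W$ such that*
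$$
\mathrm E\sup_{t\ge0}\frac{\|\ell_t-t-W_t\|}{\log^{9/2}(e+t/\Lambda)}\le C\Lambda .
$$
*In particular, $\|\ell_t-t-W_t\|=O(\log^{9/2}t)$ almost surely.*

**Theorem 3.2.** *Assume* (LT), (CT) *and* (EN). *For each $T>0$ there is a process $G_T$, distributed as $G$, such that for all $p\ge2$,*
$$
\|\ell_T-T-\sqrt T\,G_T\|_p\le Cp^{3/2}\Lambda\log(e+T/\Lambda).
$$

### 3.2. Empirical distribution functions

For a Borel map $\varphi:E\to\mathbb R^d$, put $\hat F_T(x):=T^{-1}\int_0^T\mathbb I_{\{\varphi(X_s)\le x\}}\,ds$ and $F(x):=\mu(\varphi\le x)$. Define the seminorm $\mathsf s(f):=\sup_x|\int_{\{\varphi\le x\}}f\,d\mu|$.

**Corollary 3.3.** *Let $E$ be compact, and assume the three conditions with $K=E$ and $\nu=\mu$.*

(i) *Almost surely,*
$$
\sup_{\mu(|f|)\le1}\left|\int_0^Tf(X_s)\,ds-T\mu(f)-\mu(fW_T)\right|=O(\log^{9/2}T).
$$
*This covers $T(\hat F_T-F)$ for all $d$ and all $\varphi$ simultaneously.*

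(ii) *For each $\varphi$ and each $z_0>0$,*
$$
\sup_{z\ge z_0}\left|\mathrm P\{\sqrt T\sup_x|\hat F_T(x)-F(x)|\le z\}-\mathrm P\{\mathsf s(G)\le z\}\right|=O(T^{-1/2}\log^{5/2}T).
$$

*Proof.* Part (i) follows from Theorem 3.1 and the occupation formula.

The statistic in (ii) equals $\mathsf s(\ell_T-T)/\sqrt T$, and $\mathsf s\le\|\cdot\|$. Apply Theorem 3.2 with $p=\log T$. Outside an event of probability $1/T$, the statistic is within $O(T^{-1/2}\log^{5/2}T)$ of $\mathsf s(G_T)$. Gaussian measures are log-concave, so $\log \mathrm P\{\mathsf s(G)\le z\}$ is concave, and it is finite for $z>0$. The distribution function of $\mathsf s(G)$ is thus Lipschitz on $[z_0/2,\infty)$, which gives (ii). □

### 3.3. Lower bounds

**Proposition 3.4.** *Under the three conditions, the following hold for every coupling.*

(i) *Almost surely, $\liminf_{t\to\infty}(\log t)^{-1}\sup_{s\le t}\|\ell_s-s-W_s\|>0$.*

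(ii) *If $M:=\mathrm E\sup_KG$ and $T=M^2/4$, then $\mathrm E\|\ell_T-T-\sqrt TG_T\|\ge M^2/4\ge H/16$.*

(iii) *For a stationary two-state chain with non-uniform $\mu=\nu$, we have $\liminf_{T\to\infty}\|\ell_T-T-\sqrt TG_T\|_3>0$.*

*Proof.* (i) Choose $x$ with $\sigma^2:=\operatorname{var}G(x)>0$. For integer $t$, cut $[0,t]$ into intervals of length $a=\sigma^2(\log t)/8$. Independently, each carries an increment of $W(x)$ below $-2a$ with probability $t^{-1/4+o(1)}$. By the Borel–Cantelli lemma, some interval does so for all large $t$. On it $s+W_s(x)$ falls by at least $a$, whereas $\ell_s(x)$ does not decrease.

(ii) Since $\ell_T\ge0$, the error is at least $\sqrt T\sup(-G_T)-T$. Considering two points at distance $H$ gives $M^2\ge H/4$.

(iii) The function $f=\mathbb I_x/\mu(x)-1$ is an eigenfunction of the generator, with eigenvalue $-\lambda$, say. Hence $\mathrm E(\ell_T(x)-T)^3\sim6T\mu(f^3)/\lambda^2$, and $\mu(f^3)\neq0$. An error $o(1)$ in $L^3$ would make this moment $o(T)$. □

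Thus a logarithm is unavoidable in Theorem 3.1, and Theorem 3.2 loses at most one logarithm in $T$. For every finite chain, the factor $\Lambda$ is correct up to a power of $\log n$. We do not claim that the exponents $9/2$ and $3$ are optimal.

## 4. A coupling for Poisson sums

Let $(w_e)$ be finitely many vectors of a Euclidean space, with $|w_e|\le1$. Let $N_e$ be independent Poisson variables with means $\lambda_e$, and put
$$
\xi:=\sum_e(N_e-\lambda_e)w_e,\qquad B:=\sum_e\lambda_ew_ew_e^\top .
$$

We use the superposition principle (Ambrosio *et al.* 2008, Theorem 8.2.1). Suppose that a weakly continuous curve of laws $\nu_s$ and a Borel field $v\in L^2(d\nu_s\,ds)$ satisfy $\frac{d}{ds}\int \phi\,d\nu_s=\int\langle v_s,\nabla \phi\rangle\,d\nu_s$ for all smooth compactly supported $\phi$. Then there is a random absolutely continuous curve $y_s$ with marginals $\nu_s$ and with $\dot y_s=v_s(y_s)$.

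**Lemma 4.1.** *Let $Z\sim\mathcal N(0,\Gamma)$ be independent of $\xi$, where $\Gamma\ge I+2B$. There is $Y\sim\mathcal N(0,\Gamma+B)$ such that*
$$
\|\langle\xi+Z-Y,u\rangle\|_p\le Cp^{3/2}|u|\qquad\text{for all }u\text{ and all }p\ge2 .
$$

*Proof. Interpolation.* List the jumps of $\xi$ as $(w_i)$, repeating $w_e$ exactly $N_e$ times. Give them independent marks $x_i=1+g_i$, with $g_i$ standard normal, and let $\rho$ be the density of a mark. Put $\xi':=\xi+\sum_ig_iw_i$. Let $Z_s\sim\mathcal N(0,\Gamma_s)$ be independent of the marked jumps, and define
$$
\begin{aligned}
Y_s&:=\xi+\sqrt s\sum_ig_iw_i+Z_s,& \Gamma_s&:=\Gamma-sB,&&0\le s\le1,\\
Y_s&:=(2-s)\xi'+Z_s,& \Gamma_s&:=\Gamma+B-2(2-s)^2B,&&1\le s\le2 .
\end{aligned}
$$
These laws join that of $\xi+Z$ to $\mathcal N(0,\Gamma+B)$, and $\Gamma_s\ge I+B$ throughout. We claim that
$$
\frac d{ds}\mathrm E\phi(Y_s)=\mathrm E\operatorname{tr}\{\Delta_s\nabla^2\phi(Y_s)\},\qquad
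\Delta_s:=\sum_ia_s(x_i)w_iw_i^\top-\mathrm E\sum_ia_s(x_i)w_iw_i^\top, \tag{4.1}
$$
for functions $a_s$ with $|a_s|\le5$. For $s<1$ this is the heat equation conditionally on the jumps, with $a_s=1/2$.

For $s>1$, define $k$ by $k(y)\rho(y)=\int_y^\infty x\rho(x)\,dx$ if $y>0$, and by $k(y)\rho(y)=\int_{-\infty}^y|x|\rho(x)\,dx$ if $y\le0$. Direct integration gives $0\le k\le5$ and $\int k\rho=\int x^2\rho=2$. Write $b=2-s$. Two applications of the Mecke formula for Poisson processes give
$$
\begin{aligned}
\mathrm E\langle\xi',\nabla \phi(Y_s)\rangle
&=\sum_e\lambda_e\int x\,\mathrm E\{\partial_{w_e}\phi(Y_s+bxw_e)-\partial_{w_e}\phi(Y_s)\}\rho(x)\,dx\\
&=b\sum_e\lambda_e\int \mathrm E\,\partial^2_{w_e}\phi(Y_s+byw_e)\,k(y)\rho(y)\,dy
=b\,\mathrm E\sum_ik(x_i)\,\partial^2_{w_i}\phi(Y_s).
\end{aligned}
$$
Since $\dot\Gamma_s=4bB$, identity (4.1) holds with $a_s=-bk$.

*Velocity.* Put $M_s:=2\int_0^\infty e^{-r\Gamma_s}\Delta_se^{-r\Gamma_s}\,dr$, so that $M_s\Gamma_s+\Gamma_sM_s=2\Delta_s$. Gaussian integration by parts and the symmetry of $\nabla^2\phi$ turn the right side of (4.1) into $\mathrm E\langle M_sZ_s,\nabla \phi(Y_s)\rangle$. Apply the superposition principle with $v_s(y):=\mathrm E(M_sZ_s\mid Y_s=y)$. By the inequalities of Jensen and Minkowski, it suffices to prove
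$$
\|\langle M_sZ_s,u\rangle\|_p\le Cp^{3/2}\qquad\text{when }|u|=1. \tag{4.2}
$$
This also gives the required integrability of $v$.

*Estimate.* Given the marked jumps, $\langle M_sZ_s,u\rangle$ is centred normal with standard deviation $|V|$, where
$$
V:=\sum_ia_s(x_i)\beta(w_i)-\mathrm E\sum_ia_s(x_i)\beta(w_i),\qquad
\beta(w):=2\int_0^\infty\langle w,e^{-r\Gamma_s}u\rangle\,\Gamma_s^{1/2}e^{-r\Gamma_s}w\,dr .
$$
Apply the Cauchy–Schwarz inequality in $r$ to each coordinate in an eigenbasis of $\Gamma_s$. This yields
$$
|\beta(w)|^2\le2|w|^2\int_0^\infty\langle w,e^{-r\Gamma_s}u\rangle^2\,dr .
$$
As $\Gamma_s\ge I$, we get $|\beta(w_e)|\le1$. As $B\le\Gamma_s$, we get
$$
\sum_e\lambda_e|\beta(w_e)|^2\le2\int_0^\infty\langle u,\Gamma_se^{-2r\Gamma_s}u\rangle\,dr=1 .
$$
Subtracting from $V$ an independent copy gives a sum with independent signs over a Poisson process of twice the intensity. The Khintchine–Kahane inequality gives $\|\,|V|\,\|_p\le C\sqrt p\,\|Q^{1/2}\|_p$, where $Q:=\sum|\beta(w_i)|^2$ is taken over that process. The two bounds on $\beta$ imply $\mathrm Ee^{Q}\le e^{2(e-1)}$. Hence $\|\,|V|\,\|_p\le Cp$, and (4.2) follows. □

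**Corollary 4.2.** *For each integer $J\ge1$ there is $Z\sim\mathcal N(0,B)$ such that, for all $u$ and $p\ge2$,*
$$
\|\langle\xi-Z,u\rangle\|_p\le Cp^{3/2}J|u|+C\{p(2/3)^J\langle u,Bu\rangle\}^{1/2}.
$$

*Proof.* Split $\xi$ into independent sums $\xi_1,\dots,\xi_J,\xi_*$. Here $\xi_k$ carries the fraction $\frac13(\frac23)^{k-1}$ of the intensity, and $\xi_*$ carries the fraction $(\frac23)^J$. Put $\Gamma_k:=I+(\frac23)^kB$ and take an independent $Z_J\sim\mathcal N(0,\Gamma_J)$.

For $k=J,\dots,1$, Lemma 4.1 couples $\xi_k+Z_k$ with a vector $Z_{k-1}\sim\mathcal N(0,\Gamma_{k-1})$ that is independent of $\xi_1,\dots,\xi_{k-1}$. Write $Z_0=Z+Z'$ with $Z\sim\mathcal N(0,B)$ and $Z'\sim\mathcal N(0,I)$. Then
$$
\xi-Z=\sum_k(\xi_k+Z_k-Z_{k-1})+\xi_*-Z_J+Z' .
$$
Lemma 4.1 bounds the sum, Bernstein's inequality bounds $\xi_*$, and the last two terms are Gaussian. □

## 5. Green functions and Poisson clocks

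Until Section 6.3, $X$ is an irreducible chain on a finite set $S=K$, with generator $q$, invariant law $\mu=\nu$ and a fixed initial state. We assume $\Lambda(S)\le1$, so that $H\le C$.

### 5.1. Factorization

An edge is a pair $e=(x,z)$ with $x\ne z$ and $c_e:=\mu(x)q(x,z)>0$. In sums over $e$, the letters $x$ and $z$ denote its endpoints. Invariance of $\mu$ gives
$$
\sum_ec_e\{f(z)-f(x)\}^2=-2\mu(f\,qf). \tag{5.1}
$$

For non-empty $A\subset S$, let $g_A(x,y):=\mathrm E_xL_{\vartheta_A}(y)$. Let $P_A(x,\cdot)$ be the law of $X_{\vartheta_A}$ under $\mathrm P_x$. A hat refers to the time-reversed chain. Off $A$, the matrix $g_A$ is the inverse of $(-\mu(x)q(x,z))$. Hence $g_A(x,y)=\hat g_A(y,x)$. We also use the standard relations (Aldous and Fill 2002, Chapter 2)
$$
g_{\{a\}}(x,y)=m(x,a)+m(a,y)-m(x,y),\qquad 0\le g_A(x,y)\le g_A(y,y)\le\kappa(y,A). \tag{5.2}
$$

Fix $o\in S$ and put $g:=g_{\{o\}}$. Then $qg(\cdot,y)=\mathbb I_o/\mu(o)-\mathbb I_y/\mu(y)$. Let $v_e$ be the function $g(z,\cdot)-g(x,\cdot)$ minus its $\mu$-mean. Apply (5.1) to $g(\cdot,y)-g(\cdot,y')$ and use (5.2). This shows that, for independent standard normal $\gamma_e$, the process
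$$
G=\sum_e\sqrt{c_e}\,\gamma_ev_e
$$
satisfies (2.1).

**Proposition 5.1.** *There are vectors $w_e$ in a Euclidean space, subsets $U_n$ of that space with $|U_n|\le8^{2^n}$, and numbers $h_n>0$ with $\sum_n8^nh_n\le C$, for $0\le n<n_0$, with the following properties.*

(i) *With $|w|_*:=2\sum_n\max_{u\in U_n}|\langle w,u\rangle|$, we have $\|\sum_ea_ev_e\|\le|\sum_ea_ew_e|_*$ for all real $a_e$.*

(ii) *For $u\in U_n$, we have $|\langle w_e,u\rangle|\le h_n$ and $\sum_ec_e\langle w_e,u\rangle^2\le2h_n$.*

(iii) *We have $|w_e|\le1$, and $|u|\le C(n+1)2^nh_n$ for $u\in U_n$.*

*Proof.* Let $S_0:=\{o\}$. Obtain $S_n$ by adding to $S_{n-1}$ a set of at most $2^{2^n}$ points with the least possible covering radius. Stop at the first $n_0$ with $S_{n_0}=S$, and put $h_n:=\max_y\kappa(y,S_n)$. Then $|S_{n+1}|\le8^{2^n}$. For $n\ge1$, the inequality $h_n>\epsilon$ implies $N_S(\epsilon)>2^{2^n}$. Hence $\sum8^nh_n\le H+C\Lambda(S)\le C$.

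Put $\psi_{n,y}(f):=f(y)-\hat P_{S_n}f(y)$. Since $\hat P_{S_{n+1}}\hat P_{S_n}=\hat P_{S_n}$, we have
$$f-f(o)=\sum_n\hat P_{S_{n+1}}(f-\hat P_{S_n}f).$$
If $\mu(f)=0$, it follows that
$$
\|f\|\le2\|f-f(o)\|\le2\sum_n\max_{y\in S_{n+1}}|\psi_{n,y}(f)|. \tag{5.3}
$$
The strong Markov property of the reversed chain gives
$$
\psi_{n,y}(v_e)=g_{S_n}(z,y)-g_{S_n}(x,y). \tag{5.4}
$$
By (5.2) this is at most $h_n$ in absolute value. By (5.1), $\sum_ec_e\psi_{n,y}(v_e)^2=2g_{S_n}(y,y)\le2h_n$.

It remains to write (5.4) as an inner product. List $S_{n+1}\setminus S_n$ in uniformly random order $z_1,z_2,\dots$, and let $A_k:=S_n\cup\{z_1,\dots,z_k\}$. The strong Markov property, for the chain and for its reversal, gives
$$
g_{A_{k-1}}(x,y)-g_{A_k}(x,y)=P_{A_k}(x,z_k)\,r_k\,\hat P_{A_k}(y,z_k),\qquad r_k:=g_{A_{k-1}}(z_k,z_k)\le h_n .
$$
Sum over $k$ and average over the order. For $y\in S_{n+1}$ this gives $g_{S_n}(x,y)=\langle a^n_x,b^n_y\rangle$, where
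$$
a^n_x:=(P_{A_k}(x,z_k))_k,\qquad b^n_y:=(r_k\hat P_{A_k}(y,z_k))_k,
$$
and the inner product includes the average over the order.

Given the set $A_k$, the point $z_k$ is uniform among $k$ points. Therefore $\mathrm E\,P_{A_k}(x,z_k)^2\le1/k$, and likewise for $\hat P$. With $d_n:=1+\log|S_{n+1}|\le C2^n$, we obtain $|a_x^n|^2\le d_n$ and $|b_y^n|^2\le h_n^2d_n$.

Put $\omega_n:=4(n+1)\sqrt{d_n}$. In the orthogonal sum of these spaces, define
$$w_e:=\bigoplus_n\omega_n^{-1}(a^n_z-a^n_x),\qquad U_n:=\{\omega_nb^n_y:y\in S_{n+1}\}.$$
Then (iii) holds and $\langle w_e,\omega_nb_y^n\rangle=\psi_{n,y}(v_e)$. Parts (i) and (ii) follow from (5.3) and (5.4). □

Bounding a maximum by an $\ell^{2^np}$ norm shows that, for any random vector $D$ and $p\ge2$,
$$
\|\,|D|_*\|_p\le C\sum_n\max_{u\in U_n}\|\langle D,u\rangle\|_{2^np}. \tag{5.5}
$$
The sums $\sum(n+1)2^{5n/2}h_n$ and $\sum(2^nh_n)^{1/2}$ are both at most $C$. Consequently
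$$
\|\,|D|_*\|_p\le Cp^{3/2}\quad\text{if }\|\langle D,u\rangle\|_{p'}\le p'^{\,3/2}|u|\text{ for all }u\text{ and }p'\ge2. \tag{5.6}
$$
Also, if the $\varepsilon_e$ are independent centred normal variables with variances at most $s^2$, then
$$
\Big\|\,\Big|\sum_e\sqrt{c_e}\,\varepsilon_ew_e\Big|_*\Big\|_p\le Cs\sqrt p . \tag{5.7}
$$
In particular, $\|G\|_p\le C\sqrt p$.

### 5.2. Clocks

Let $\Pi=(\Pi_e)$ be independent Poisson processes with rates $c_e$. While the chain is at $x$, it reads the clocks of the edges leaving $x$ at time $L_t(x)$, and it follows an edge when that clock rings. This constructs $X$. For $l\in[0,\infty)^S$, put
$$
\xi_\Pi(l):=\sum_e\{\Pi_e(l(x))-c_el(x)\}v_e .
$$
Write $g(X_t,y)-g(X_0,y)$ as the sum of its jumps, compensate them, and subtract the $\mu$-mean in $y$. Since $\mu(L_t)=t$, this gives
$$
L_t=t+\xi_\Pi(L_t)+b_t,\qquad\|b_t\|\le2H. \tag{5.8}
$$

The *clocks up to $l$* are the restrictions of the $\Pi_e$ to $[0,l(x)]$. A *stopping point* is a bounded measurable functional $\sigma(\Pi)\in[0,\infty)^S$ such that $\sigma(\Pi')=\sigma(\Pi)$ whenever $\Pi'$ agrees with $\Pi$ up to $\sigma(\Pi)$. The field $L_t$ is a stopping point. Stopping points are stable under coordinatewise maxima and under addition of a fixed non-negative vector.

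The clocks after a stopping point $\sigma$ form a copy of $\Pi$ that is independent of the clocks up to $\sigma$. Moreover, for real $\theta_e$,
$$
\mathrm E\exp\sum_e\{\theta_e\Pi_e(\sigma(x))-c_e\sigma(x)(e^{\theta_e}-1)\}=1. \tag{5.9}
$$
When $\sigma$ takes finitely many values, both facts hold because $\{\sigma=l\}$ depends only on the clocks up to $l$. The general case follows by rounding $\sigma$ upwards, using right-continuity and dominated convergence.

**Lemma 5.2.** *Let $\sigma\le\sigma'$ be stopping points and let $0<\epsilon\le1$. Then*
$$
\|\xi_\Pi(\sigma')-\xi_\Pi(\sigma)\|\le\epsilon\|\sigma'-\sigma\|+\zeta,\qquad\text{where }\|\zeta\|_p\le Cp/\epsilon\text{ for all }p\ge2 .
$$

*Proof.* Let $D$ be this increment with $w_e$ in place of $v_e$. Given the clocks up to $\sigma$, the difference $\sigma'-\sigma$ is a stopping point of the remaining clocks. Use (5.9), Proposition 5.1(ii), and the inequality $e^s-1-s\le s^2$ for $|s|\le1$. For $u\in U_n$ and $|\theta|\le1/h_n$ we obtain
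$$
\mathrm E\exp\{\theta\langle D,u\rangle-2\theta^2h_n\|\sigma'-\sigma\|\}\le1 .
$$
Take $\theta=\pm\epsilon_n/h_n$ with $\epsilon_n:=2^{-n-3}\epsilon$. Then $|\langle D,u\rangle|\le2\epsilon_n\|\sigma'-\sigma\|+\zeta_u$, where $\zeta_u\ge0$ and $\mathrm P\{\zeta_u>s\}\le2e^{-s\epsilon_n/h_n}$.

We have $4\sum\epsilon_n\le\epsilon$. As in (5.5), the variable $\zeta:=2\sum_n\max_{U_n}\zeta_u$ satisfies $\|\zeta\|_p\le Cp\,\epsilon^{-1}\sum4^nh_n$. □

**Lemma 5.3.** *Let $0=\rho_0,\rho_1,\dots,\rho_m$ be stopping points, and let $R_i\ge0$ be fixed vectors with $\rho_{i-1}+R_i\le\rho_i$. Cut out of the clocks the pieces between $\rho_{i-1}$ and $\rho_{i-1}+R_i$, and close the gaps to obtain $\Pi'$.*

*Then the pieces and $\Pi'$ are independent. The $i$th piece is distributed as $\Pi$ up to $R_i$, and $\Pi'$ is distributed as $\Pi$. For fixed values of the pieces, each $\rho_i-\sum_{j\le i}R_j$ is a stopping point of $\Pi'$.*

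*Proof.* Consider one cut, from a stopping point $\sigma$ to $\sigma+R$. The past, the piece and the future are independent, and the future is a copy of $\Pi$. Joining the past to the future therefore gives a copy $\Pi'$ of $\Pi$ that is independent of the piece.

Every stopping point $\rho\le\sigma$ has the same value on $\Pi'$ as on $\Pi$. In particular, $\Pi$ is recovered by inserting the piece at $\sigma(\Pi')$.

Now let $\rho\ge\sigma+R$ be a stopping point. Changing $\Pi'$ after $\rho-R$ changes neither the insertion point nor the recovered clocks up to $\rho$. Hence $\rho-R$ is a stopping point of $\Pi'$ when the piece is fixed.

Make the $m$ cuts successively, conditioning each time on the earlier pieces. □

## 6. Proof of Theorems 3.1 and 3.2

Write $[f]_a$ for the coordinatewise truncation of $f$ to $[-a,a]$. The vectors $R$ constructed below take countably many values, so conditional couplings raise no measurability question.

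### 6.1. Theorem 3.1 for finite chains

**Lemma 6.1.** *Let $T\ge2$, $r\ge1$ and $m=2^d\le T/r$. Let $R_1,\dots,R_m\in[r/2,3r/2]^S$ satisfy*
$$\Big\|\sum_{j\in I}(R_j-r)\Big\|\le D\sqrt{|I|r}$$
*for all dyadic intervals $I\subset\{1,\dots,m\}$. Let $\xi_j$ be independent and distributed as $\xi_\Pi(R_j)$. There are independent copies $G_j$ of $G$ such that, for all $i\le m$ and $p\ge2$,*
$$
\Big\|\sum_{j\le i}(\xi_j-\sqrt r\,G_j)\Big\|_p\le Cp^{3/2}\log^2T+CD\sqrt p\,\log T .
$$

*Proof. From Poisson to Gaussian.* Let $\alpha_j$ be the indicator vector of the dyadic intervals containing $j$. Let $\beta_i$ be that of the intervals in the binary decomposition of $\{1,\dots,i\}$. Then $\langle\alpha_j,\beta_i\rangle=\mathbb I_{\{j\le i\}}$, and both squared norms are at most $d+1$.

Apply Corollary 4.2, with $J=\lceil3\log T\rceil$, to the jumps $(d+1)^{-1/2}\alpha_j\otimes w_e$ with means $c_eR_j(x)$. Represent the resulting Gaussian vector through independent standard normal variables $\gamma_{e,j}$. For $u\in U_n$, test against $(d+1)^{1/2}\beta_i\otimes u$. This vector has norm at most $(d+1)|u|$, and the corresponding variance is at most $3Th_n$. By (5.5),
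$$
\Big\|\sum_{j\le i}\Big(\xi_j-\sum_e\sqrt{c_eR_j(x)}\,\gamma_{e,j}v_e\Big)\Big\|_p\le Cp^{3/2}\log^2T. \tag{6.1}
$$

*Equalizing the variances.* Fix $e$. Put $V_I:=\sum_{j\in I}R_j(x)$ and $Y_I:=\sum_{j\in I}\sqrt{R_j(x)}\,\gamma_{e,j}$. Lévy's midpoint construction provides independent standard normal variables $\chi$ and $\chi_I$ as follows. For the full interval, $Y_I=\sqrt{V_I}\,\chi$. For each dyadic $I$ with halves $I'$ and $I''$,
$$
Y_{I'}-Y_{I''}=\frac{V_{I'}-V_{I''}}{V_I}\,Y_I+2\Big(\frac{V_{I'}V_{I''}}{V_I}\Big)^{1/2}\chi_I .
$$
Use the same $\chi$ and $\chi_I$, with every $R_j(x)$ replaced by $r$. This defines independent normal increments $\sqrt r\,\gamma'_{e,j}$, whose corresponding differences are $\sqrt{|I|r}\,\chi_I$.

By the hypothesis on the $R_j$, the two totals differ by a normal variable of standard deviation at most $CD$. The same holds for each pair of corresponding differences. By the Haar expansion, a partial sum is a combination of the total and at most $d$ differences, with coefficients bounded by one. Hence
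$$\sum_{j\le i}\{\sqrt{R_j(x)}\,\gamma_{e,j}-\sqrt r\,\gamma'_{e,j}\}$$
is normal with standard deviation at most $CD(d+1)$. These variables are independent over $e$. Put $G_j:=\sum_e\sqrt{c_e}\,\gamma'_{e,j}v_e$, and combine (5.7) with (6.1). □

**Proposition 6.2.** *For each $T\ge2$ there is a $G$-Brownian motion $W$ such that*
$$
\mathrm P\Big\{\sup_{t\le T}\|L_t-t-W_t\|>C\log^{9/2}T\Big\}\le CT^{-4}.
$$

*Proof.* Let $A\ge2$ be a universal constant, chosen below. We may assume that $T$ is large. Write $T=2^J\delta$ with $A\log T\le\delta\le2A\log T$, and put $r:=\delta/2$. All moment bounds are used with $p=5\log T$. By Markov's inequality, each resulting estimate fails with probability at most $T^{-5}$, and we use at most $CT$ estimates.

*Step 1: recursive cutting.* For $0\le k\le J$ we define a $\sigma$-field $\mathcal G_k$ and clocks $\Pi^k$ independent of it. We also define $\mathcal G_k$-measurable vectors $\eta_i^k$, and points $0=\sigma^k_0\le\dots\le\sigma^k_{2^{J-k}}$ that are stopping points of $\Pi^k$ given $\mathcal G_k$. Start with $\mathcal G_0$ trivial, $\Pi^0=\Pi$, $\eta^0_i=0$ and $\sigma_i^0=L_{i\delta}$.

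At a level $k<J$, put
$$
R^k_i:=r+[\eta_i^k]_{r/2},\qquad \rho_0:=0,\qquad\rho_i:=\sigma^k_i\vee(\rho_{i-1}+R_i^k).
$$
Apply Lemma 5.3 conditionally on $\mathcal G_k$. Let $\Pi^{k+1}$ be the remaining clocks, and obtain $\mathcal G_{k+1}$ by adjoining the pieces to $\mathcal G_k$. Set
$$
\xi^k_i:=\xi_{\Pi^k}(\rho_{i-1}+R^k_i)-\xi_{\Pi^k}(\rho_{i-1}),\qquad
\eta^{k+1}_i:=\xi^k_{2i-1}+\xi^k_{2i},\qquad
\sigma_i^{k+1}:=\rho_{2i}-\sum_{j\le2i}R^k_j .
$$
Given $\mathcal G_k$, the $\xi^k_i$ are independent and distributed as $\xi_\Pi(R^k_i)$.

*Step 2: a good event.* Outside an event of probability $CT^{-4}$, the following hold for all $k$, all $i$ and all dyadic $I$:
$$
\Big\|\sum_{j\in I}\eta^k_j\Big\|\le C_1\sqrt{|I|r\log T}, \tag{6.2}
$$
$$
\|\xi_{\Pi^k}(\sigma^k_i)-\xi_{\Pi^k}(\sigma^k_{i-1})\|\le\tfrac1{12}\|\sigma^k_i-\sigma^k_{i-1}\|+C_1\log T. \tag{6.3}
$$
Indeed, (6.3) is Lemma 5.2. For $k\ge1$, the sum in (6.2) is distributed, given $\mathcal G_{k-1}$, as $\xi_\Pi(l)$ with $\|l\|\le3|I|r$. We apply Lemma 5.2 to it with $\epsilon^2=\log T/(|I|r)$.

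The constant $C_1$ does not depend on $A$. Choose $A$ so that (6.2) implies $\|\eta_i^k\|\le\delta/4$, and so that $C_1\log T+4H\le\delta/8$. On the good event we then have $R^k_i=r+\eta^k_i$.

*Step 3: decomposition of the local time.* We claim that, on this event,
$$
\sigma^k_i=i\delta+\sum_{j\le i}\eta^k_j+\xi_{\Pi^k}(\sigma_i^k)+b_{i2^k\delta}. \tag{6.4}
$$
For $k=0$ this is (5.8). Assume it at level $k$, and put $\Delta_i:=\sigma^k_i-\sigma^k_{i-1}$. By (6.3),
$$\|\Delta_i-\delta-\eta_i^k\|\le\|\Delta_i\|/12+\delta/8.$$
It follows that $\|\Delta_i\|\le3\delta/2$, and then that $\|\Delta_i-\delta-\eta^k_i\|\le\delta/4$.

For $k<J$ this gives $\Delta_i\ge R_i^k$, so $\rho_i=\sigma^k_i$ for every $i$. The cutting then yields
$$
\xi_{\Pi^k}(\sigma^k_{2i})=\sum_{j\le2i}\xi^k_j+\xi_{\Pi^{k+1}}(\sigma_i^{k+1}). \tag{6.5}
$$
Subtract $\sum_{j\le2i}R_j^k$ from (6.4) at index $2i$, and use (6.5). This proves (6.4) at level $k+1$.

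The increments in (6.3) are therefore at most $\delta/4$. For $t\le T$, put $i_k:=\lfloor t/(2^k\delta)\rfloor$, so that $i_k-2i_{k+1}\in\{0,1\}$. Monotonicity gives $\|L_t-\sigma^0_{i_0}\|\le3\delta/2$. Starting from (5.8) and iterating (6.5), we obtain
$$
\sup_{t\le T}\Big\|L_t-t-\sum_{k<J}\ \sum_{j\le2i_{k+1}}\xi^k_j\Big\|\le C(J+1)\delta. \tag{6.6}
$$

*Step 4: coupling.* For each $k<J$, apply Lemma 6.1 conditionally on $\mathcal G_k$, with $D=C_1\sqrt{\log T}$. This gives copies $G^k_j$ of $G$. If the vectors $R^k_j$ violate the hypothesis of that lemma, take independent copies instead. This does not occur on the good event.

The conditional law of $(G_j^k)_j$, given $\mathcal G_k$ and the earlier auxiliary randomness, is fixed. Hence all the $G^k_j$ are independent. Extend them to independent $G$-Brownian motions $W^k$ with $W^k_{ir}=\sqrt r\sum_{j\le i}G_j^k$. Take a further independent one, $W^J$. Then
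$$
W_t:=\sum_{k<J}W^k_{2^{-k-1}t}+W^J_{2^{-J}t}
$$
is a $G$-Brownian motion.

Outside a further event of probability $CT^{-4}$, two estimates hold for all relevant $k$ and $i$. First, $\|\sum_{j\le i}\xi_j^k-W^k_{ir}\|\le C\log^{7/2}T$, by Lemma 6.1. Second, $W^k$ oscillates by at most $C\sqrt{\delta\log T}$ on $[i\delta,(i+1)\delta]$, by Doob's inequality and (5.7).

Finally, $0\le2^{-k-1}t-2i_{k+1}r<\delta$, $2^{-J}t\le\delta$ and $J\le C\log T$. Summing over $k$ and using (6.6) proves the proposition. □

Let $\mathcal E_T$ denote the supremum in Proposition 6.2. Equation (5.8) and Lemma 5.2 with $\epsilon=1/2$ give $\|L_T\|_2\le CT$. Hence $\|\mathcal E_T\|_2\le CT$, and the Cauchy–Schwarz inequality yields
$$
\mathrm E(\mathcal E_T-C\log^{9/2}T)_+\le C/T .
$$

Cut the time axis into consecutive blocks of lengths $T_j=2^{2^j}$, $j\ge0$. Apply Proposition 6.2 on each block, conditionally on its initial state. The Brownian pieces are independent, because each has a fixed conditional law given the past. Concatenate them.

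On block $j$ the total error is at most $C2^{9j/2}+\zeta$, where $\zeta$ is the sum of the positive parts above and $\mathrm E\zeta\le C\sum T_j^{-1}$. On the same block, $2^j\le C\log(e+t)$. Thus
$$
\mathrm E\sup_{t\ge0}\frac{\|L_t-t-W_t\|}{\log^{9/2}(e+t)}\le C. \tag{6.7}
$$

### 6.2. Theorem 3.2 for finite chains

Put $s_k:=(4/5)^kT$ and, for $k\ge1$, $t_k:=s_{k-1}-s_k=s_k/4$. Let $J$ be the last $k$ with $t_k\ge1$, or $0$ if there is none. Then $s_J<5$ and $J+1\le C\log(e+T)$. Starting from $l_0=\xi_0=0$, define
$$
R_k:=t_k+[\xi_{k-1}]_{t_k},\qquad l_k:=l_{k-1}+R_k,\qquad\xi_k:=\xi_\Pi(l_k)-\xi_\Pi(l_{k-1}).
$$
The $l_k$ are stopping points, and $0\le R_k\le2t_k$. Lemma 5.2, with $\epsilon=t_k^{-1/2}$ and with $\epsilon=2/5$, gives for $1\le k\le J$
$$
\|\xi_k\|_p\le Cp\sqrt{t_k},\qquad\|\xi_k-[\xi_k]_{t_{k+1}}\|_p\le Cp. \tag{6.8}
$$

*Comparison with the local time.* The defect
$$d:=l_J-T-\xi_\Pi(l_J)=-s_J-\xi_J-\sum_{1\le k<J}(\xi_k-[\xi_k]_{t_{k+1}})$$
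satisfies $\|d\|_p\le Cp(J+1)$. Apply Lemma 5.2, with $\epsilon=1/4$, from each of $L_T$ and $l_J$ to $L_T\vee l_J$. Together with (5.8), this gives
$$
\|L_T-l_J\|\le\tfrac12\|L_T-l_J\|+\zeta+2H+\|d\|,\qquad\|\zeta\|_p\le Cp .
$$
Consequently
$$
\Big\|L_T-T-\sum_{k=1}^J\xi_k\Big\|_p\le Cp(J+1). \tag{6.9}
$$

*Coupling.* Let $\mathcal G_k$ be generated by the clock counts of the first $k$ rounds. Given $\mathcal G_{k-1}$, the counts of round $k$ are independent Poisson variables with means $c_eR_k(x)$. Let $\tilde\xi_k$ be $\xi_k$ with $w_e$ in place of $v_e$, and let $B_k$ be its conditional covariance. Put $\Sigma:=\sum_ec_ew_ew_e^\top$ and $\Gamma_k:=I+s_k\Sigma$. Then $\Gamma_k\ge I+2B_k$.

We construct, backwards in $k$, vectors $Z_k\sim\mathcal N(0,\Gamma_k)$ independent of $\mathcal G_k$. Take $Z_J$ independent of everything. Given $Z_k$, apply Lemma 4.1 conditionally on $\mathcal G_{k-1}$. It couples $\tilde\xi_k+Z_k$ with a vector that we may write as
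$$
Y_k=Z_k'+\sum_e\sqrt{c_eR_k(x)}\,\gamma_{k,e}w_e .
$$
Here $Z_k'\sim\mathcal N(0,\Gamma_k)$, the standard normal variables $\gamma_{k,e}$, and $\mathcal G_{k-1}$ are independent. Set
$$Z_{k-1}:=Z_k'+\sum_e\sqrt{c_et_k}\,\gamma_{k,e}w_e.$$
This vector has the required law and is independent of $\mathcal G_{k-1}$.

By (5.6), $\|\,|\tilde\xi_k+Z_k-Y_k|_*\|_p\le Cp^{3/2}$. Also $|\sqrt{R_k(x)}-\sqrt{t_k}|\le\|\xi_{k-1}\|/\sqrt{t_k}$. The conditional form of (5.7), followed by (6.8), therefore gives the same bound for $Y_k-Z_{k-1}$.

Write $Z_0=Z'+\sqrt T\sum_e\sqrt{c_e}\,\gamma_ew_e$ with $Z'\sim\mathcal N(0,I)$, and put $G_T:=\sum_e\sqrt{c_e}\,\gamma_ev_e$. By (5.6) and (5.7), both $|Z'|_*$ and $|Z_J|_*$ have $L^p$ norm at most $Cp^{3/2}$. Telescoping, Proposition 5.1(i) and (6.9) now give
$$
\|L_T-T-\sqrt TG_T\|_p\le Cp^{3/2}\log(e+T). \tag{6.10}
$$

Rescale time in (6.7) and (6.10), and condition on $X_0$. This proves both theorems for finite chains with $K=S$ and $\nu=\mu$, for any initial law, and with any upper bound on $\Lambda(S)$ in place of $\Lambda$.

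### 6.3. General state spaces

*Traces.* Fix $x\ne y$. The successive journeys from $x$ to $y$ and back are independent and identically distributed, with mean duration $\kappa(x,y)$. By the law of large numbers, $L_t(z)/t$ converges almost surely to the mean local time at $z$ per journey, divided by $\kappa(x,y)$. The ergodic theorem under $\mathrm P_\mu$ identifies this constant as $1$. Hence the mean local time per journey equals $\kappa(x,y)$ at every $z$. Fubini's theorem and Fatou's lemma also give $\int L_t\,d\nu\to\infty$, so $\tau$ is finite.

Choose increasing finite sets $S^j$ whose union is dense in $K$. Choose probabilities $\nu_j$ with support $S^j$ that converge weakly to $\nu$. Let $\tau_j$ be the right-continuous inverse of $\int L_t\,d\nu_j$.

A right process time-changed by a continuous additive functional is a right process on the fine support of that functional (Sharpe 1988, Section 65). Thus $X_{\tau_j(t)}$ is an irreducible chain on $S^j$. Up to time $t$, it spends time $\nu_j(z)L_{\tau_j(t)}(z)$ at $z$. By the first paragraph, its invariant law is $\nu_j$, its local times are $L_{\tau_j(t)}$, and its commute times are $\kappa$. Moreover $N_{S^j}(2\epsilon)\le N_K(\epsilon)$, so $\Lambda(S^j)\le2\Lambda$.

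*The Gaussian process.* By Section 5.1, on each finite subset of $K$ the function $2\kappa$ is the increment variance of a Gaussian vector. There is therefore a Gaussian process on $K$ with these increments. Since $\epsilon\log^3N_K(\epsilon)\le\Lambda$, Dudley's entropy integral converges, and by (CT) the process has a continuous version. Subtracting its $\nu$-mean gives $G$.

*Passage to the limit.* Apply the finite case to the $j$th chain. By the transfer theorem, its Brownian motion can be written as the restriction to $S^j$ of $W^j-\nu_j(W^j)$, where $W^j$ is a $G$-Brownian motion on $K$.

The joint laws of $(L,W^j)$ in $C([0,\infty)\times K)^2$ have fixed marginals, so they are tight. Along a subsequence, Skorokhod's representation gives versions $(L^j,W^j)$ that converge almost surely, locally uniformly, to a pair $(L,W)$. Then $\nu_j(L^j_t)\to\nu(L_t)$ and $\nu_j(W^j_t)\to0$, locally uniformly in $t$. The inverse clocks therefore converge to $\tau$ at every continuity point of $\tau$.

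At such times, and at points of $\bigcup_jS^j$, the weighted error in Theorem 3.1 is at most the lower limit of the weighted suprema for the chains. Right-continuity in time and continuity in space extend this bound to all times and points. Fatou's lemma proves Theorem 3.1.

The same argument proves Theorem 3.2 whenever $\tau$ is almost surely continuous at $T$. This excludes at most countably many $T$. For an excluded value, let non-excluded values decrease to it and take one more weak limit, using the right-continuity of $\ell$. □

## References

Aldous, D. and Fill, J.A. (2002) *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph.

Ambrosio, L., Gigli, N. and Savaré, G. (2008) *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd edition. Basel: Birkhäuser.

Barlow, M.T. (1988) Necessary and sufficient conditions for the continuity of local time of Lévy processes. *Ann. Probab.*, **16**, 1389–1427.

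Bashtova, E. and Shashkin, A. (2022) Strong Gaussian approximation for cumulative processes. *Stochastic Process. Appl.*, **150**, 1–18.

Csáki, E., Csörgő, M., Földes, A. and Révész, P. (1989) Brownian local time approximated by a Wiener sheet. *Ann. Probab.*, **17**, 516–537.

Davydov, Yu. (2001) On convergence of empirical measures. *Statist. Inference Stochastic Process.*, **4**, 1–15.

Dedecker, J., Merlevède, F. and Rio, E. (2013) Strong approximation results for the empirical process of stationary sequences. *Ann. Probab.*, **41**, 3658–3696.

Dehay, D. (2005) On invariant distribution function estimation for continuous-time stationary processes. *Bernoulli*, **11**, 933–948.

Eisenbaum, N. and Kaspi, H. (2007) On the continuity of local times of Borel right Markov processes. *Ann. Probab.*, **35**, 915–934.

Eisenbaum, N., Kaspi, H., Marcus, M.B., Rosen, J. and Shi, Z. (2000) A Ray–Knight theorem for symmetric Markov processes. *Ann. Probab.*, **28**, 1781–1796.

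Ethier, S.N. and Kurtz, T.G. (1986) *Markov Processes: Characterization and Convergence*. New York: Wiley.

Friedrich, T. and Levine, L. (2013) Fast simulation of large-scale growth models. *Random Structures Algorithms*, **42**, 185–213.

Kallenberg, O. (2002) *Foundations of Modern Probability*, 2nd edition. New York: Springer-Verlag.

Komlós, J., Major, P. and Tusnády, G. (1975) An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrscheinlichkeitstheorie Verw. Geb.*, **32**, 111–131.

Kyng, R. and Sachdeva, S. (2016) Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. In *Proc. 57th IEEE Symposium on Foundations of Computer Science*, pp. 573–582.

Ledoux, M., Nourdin, I. and Peccati, G. (2015) Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.*, **25**, 256–306.

Matoušek, J., Nikolov, A. and Talwar, K. (2020) Factorization norms and hereditary discrepancy. *Int. Math. Res. Not.*, **2020**, 751–780.

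Merlevède, F. and Rio, E. (2015) Strong approximation for additive functionals of geometrically ergodic Markov chains. *Electron. J. Probab.*, **20**, paper 14.

Sharpe, M. (1988) *General Theory of Markov Processes*. Boston: Academic Press.

van der Vaart, A. and van Zanten, H. (2005) Donsker theorems for diffusions: necessary and sufficient conditions. *Ann. Probab.*, **33**, 1422–1451.

Zaitsev, A.Yu. (1998) Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM Probab. Statist.*, **2**, 41–108.

Zhai, A. (2018) A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields*, **170**, 821–845.
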